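# Private Information Delivery with Bounded Coded Storage: A Threshold for Unbounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information delivery (PID) with coded storage, servers deliver one of $K$ messages to a user while hiding its index. Each server has room for $M$ messages, and each message may influence at most $L$ servers. Vaidya and Rajan achieved a rate of about $ML/K$ and left open what more than $K/M$ servers can achieve. We study this question for fixed $M$ and $L$ with $ML\ge1$, as $K\to\infty$, with the number of servers and their association with the messages free to be chosen. We prove that the capacity exceeds $ML/K$ by an unbounded factor if and only if $L\ge 2\lceil 1/M\rceil+1$. In that range the factor is at least $\exp(\Omega(\sqrt{\log K}))$, unless $1/M$ is an integer and $L=2/M+1$, in which case it is $(\log K)^{\Theta(1)}$. If $M$ or $1/M$ is an integer, our schemes use only $(1+o(1))K/M$ servers. For $L=3$ and $M>1$, the order $\sqrt{\log K}$ of the exponent is optimal among linear storage codes whose encoding matrices have at most one nonzero entry in each row and column.

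## I. Introduction

Private information delivery is due to Sun [1]. A group of servers holds $K$ records and must release one of them to a user, who should learn its content but not which record it is. The servers have to agree on how much each of them transmits before they know the record, since otherwise the pattern of transmissions would identify it. The *rate* is the size of a record divided by the total size of the transmissions. If each server holds $M$ whole, uncoded messages, the rate is at most $M/K$ [1].

### A. PID with Coded Storage [2]

Vaidya and Rajan [2] allowed messages to be split and coded, with each message available to only $L$ of the $N$ servers. They call a system *bi-regular* if, in addition, all servers are associated with equally many messages. Their results are as follows.

**Theorem 1** [2]. *A bi-regular system with $N=K/M$ has capacity $ML/K$.*

**Theorem 2** [2]. *If $N>K/M$ and $KL/\lceil K/M\rceil$ is an integer, the rate $\min\{1,L/\lceil K/M\rceil\}$ is achievable.*

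The scheme behind Theorem 2 leaves the additional servers idle. The capacity for $N>K/M$ is left open in [2].

### B. Contributions

We consider a system that grows by adding servers of a fixed size, so that $M$ and $L$ stay fixed while $K$ increases. We determine exactly the pairs $(M,L)$ for which Theorem 2 is within a constant factor of the capacity. For $M\ge1$, this is so when $L\le2$ and fails when $L\ge3$.

Our scheme adds $o(K)$ servers that store sums of symbols of different messages, arranged along a graph of large girth. A Euclidean embedding of the graph confines the transmission of every other server to a small set of positions that does not depend on the desired message. The converse that establishes the threshold holds for all schemes, linear or not.

### C. A Motivating Example

**Example 1.** Let $K=81$, $M=3$, $L=2$ and $N=30$. Name the messages $W_{ij}$ with $i\in[3]$, $j\in[27]$, and index their symbols by $\omega\in\mathbb Z_3^{27}$. Let $\pi_j$ be the bijection that adds $\omega_j$ to every coordinate of $\omega$ except the $j$th. Reorder each message by setting $X_{ij}(\pi_j\omega)=W_{ij}(\omega)$.

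There are 27 *home servers*, and the $j$th stores $X_{1j},X_{2j},X_{3j}$. There are three *sum servers*, and the $i$th stores
$$Z_i(g,c)=\sum_{j:\,g_j=c}X_{ij}(g),\qquad g\in\mathbb Z_3^{27},\ c\in\mathbb Z_3 .$$
For $g=\pi_j\omega$ we have
$$W_{ij}(\omega)=Z_i(g,g_j)-\sum_{e\ne j:\ \omega_e=0}X_{ie}(g).$$
Thus, whichever message is desired, home server $e$ is needed only at the positions with $\omega_e=0$.

At position $\omega$, these home servers and all sum servers transmit their term in the identity, or zero if they have none. They add random masks that sum to zero, and the user adds what it receives. The download is $3+27/3=12$ messages, so the rate is $1/12>ML/K=2/27$.

With $L=2$, such gains stay bounded as $K$ grows. A third server per message removes this limit.

*Notations:* $[n]=\{1,\dots,n\}$. A set used as a subscript denotes the corresponding tuple of variables. Entropies are measured in $q$-ary symbols, $\log$ is the natural logarithm, and $\|\cdot\|$ is the Euclidean norm. Implied constants depend only on $M$ and $L$.

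## II. Problem Setup

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^B$. Message $k$ is associated with a set $\mathcal N_k\subseteq[N]$ of at most $L$ servers. Server $n$ stores a function $Z_n$ of the messages associated with it, where
$$H(Z_n)\le MB .$$
The servers also hold randomness $\mathbf U=(U_1,\dots,U_N)$ that is independent of the messages. As in [2], it does not count as storage.

The desired index $D$ is uniform on $[K]$ and independent of the messages and $\mathbf U$. When $D=k$, server $n$ sends a function $A_n^k$ of $(Z_n,U_n)$. Correctness and privacy mean that
$$H(W_D\mid A^D_{[N]})=0,\qquad I(D;A^D_{[N]})=0. \tag{1}$$
By privacy, $T_n=H(A_n^k)$ does not depend on $k$. The rate is $R=B/\sum_nT_n$. The capacity $C_{CS}$ is the supremum of $R$ over $N$, the sets $\mathcal N_k$, $q$, $B$ and the scheme. We assume $ML\ge1$, since otherwise a message cannot be stored.

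In [2], $|\mathcal N_k|=L$ and $B=L$. This makes no difference. An associated server need not store anything about the message, and $L$ repetitions of a scheme give messages that can be read as $L$ symbols of $\mathbb F_{q^B}$.

We call the storage *monomial* if, after an invertible linear transformation of each message,
$$Z_n=\sum_{k:\,n\in\mathcal N_k}\mathbf G_{n,k}W_k,$$
where each $\mathbf G_{n,k}$ has at most $MB$ rows and at most one nonzero entry in each row and column. This condition places no restriction on the transmissions or the decoder.

## III. Main Results

Put
$$\ell=\lceil 1/M\rceil,\qquad r=L-\ell-1 .$$
Here $\ell$ is the least number of servers that can hold one message.

**Theorem 3.** *Fix $M$ and $L$ with $ML\ge1$. There are constants $c,c'>0$ such that the following hold for all sufficiently large $K$.*

*(a) If $rM<1$, then*
$$1\le K\,C_{CS}\le c' .$$

*(b) If $rM=1$, then*
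$$c\,\frac{\sqrt{\log K}}{\log\log K}\le K\,C_{CS}\le c'(\log K)^2 .$$

*(c) If $rM>1$, then*
$$K\,C_{CS}\ge \exp\big(c\sqrt{\log K}\big).$$

*The lower bounds in (b) and (c) are achieved by linear schemes with at most $(\ell+o(1))K$ servers. If $M$ or $1/M$ is an integer, $(1+o(1))K/M$ servers suffice.*

Since $r$ is an integer, $rM\ge1$ is equivalent to $L\ge2\lceil1/M\rceil+1$. For $M\ge1$ the theorem reads as follows.

| Parameters | $K\,C_{CS}$ |
|---|---|
| $L\le2$ | $\Theta(1)$ |
| $L=3$ and $M=1$ | $(\log K)^{\Theta(1)}$ |
| $L=3$ and $M>1$, or $L\ge4$ | at least $\exp(c\sqrt{\log K})$ |

**Theorem 4.** *Fix $M>1$ and let $L=3$. The supremum of the rates of schemes with monomial storage is $\exp\big(\Theta(\sqrt{\log K})\big)/K$.*

**Remark.** We do not prove a matching upper bound in case (c) for unrestricted storage, and we do not determine the power of $\log K$ in case (b). The schemes use very long messages, and the constants are not optimized.

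Section V proves the lower bounds and Section VI proves the upper bounds.

## IV. Comparison with Previous Work

For fixed $M$ and $L$, the rates in [1] and [2] are $O(1/K)$, and we know of no published improvement on this order. Theorem 3(a) shows that Theorem 2 is order-optimal for $L\le2\lceil1/M\rceil$, however many servers are added. For all larger $L$, it is not.

For instance, take $M=2$ and $L=3$. A bi-regular system with $K/2$ servers has capacity $6/K$. With $K/2+o(K)$ servers we achieve $\exp(\Omega(\sqrt{\log K}))/K$. This is consistent with Theorem 1, because our association is far from bi-regular.

The scheme of [2] encodes each message separately. No such scheme can exceed $ML/K$ for any $N$, as the remark after Lemma 3 shows. The storage in [1] and [2] is also monomial, so Theorem 4 covers a class containing both earlier schemes.

Several ingredients of our proofs come from earlier work:

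- Precoding by a submatrix of an MDS matrix and masking in the kernel of the decoder are from [1], [2].
- Recovering a symbol of a graph code recursively along a tree was used for local correction by Hemenway, Ostrovsky and Wootters [3]. They need each single query to be nearly uniform. We need the entire transmission to have a distribution independent of the desired index.
- The use of high-dimensional spheres goes back to Behrend [4]. The closest construction is that of Alon, Moitra and Sudakov [5], who follow Fox and Loh in covering a geometric graph by sparse subgraphs induced on spherical shells.
- Sums of permuted symbols, and hence monomial encoding matrices, appear in zigzag codes [6].
- Lemma 3 is a cut-set bound in the style of [7], and it extends Lemmas 1 and 2 of [2].

## V. Achievable Scheme

For the lower bound in Theorem 3(a), split each message evenly over $\ell$ servers of its own. The $j$th server of each message sends its share if that message is desired and zero otherwise. For each $j$, these servers add uniform masks that sum to zero. The rate is $1/K$.

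For the rest of this section assume $rM\ge1$, and put $a=r+1\ge2$.

### A. Example

The idea is easiest to see for $L=3$ and $M>1$. View the messages as oriented edges of a graph with large average degree and large girth. Each edge has a home server that holds its message. Each vertex is a sum server that holds the signed sum of the incident messages.

To recover edge $k$, remove it and add the stored sums over a large ball around one of its endpoints. The interior edges cancel. What remains is $W_k$ together with the edges leaving the ball, and these must be cancelled by their home servers.

To make this last step cheap, we index the symbols of each message by lattice points in a Euclidean ball, and we add symbols only when their indices coincide. Adjacent edges get almost the same ball, so a sum server stores little more than one message. Distant edges get balls with a very small intersection, so few symbols need to be cancelled. Lemma 2 shows that the positions of these symbols lie in a small set that does not depend on $k$.

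### B. The Association Graph

**Lemma 1.** *There is a constant $c_0$, depending only on $a$, with the following property. For all integers $d\ge2$, $h\ge1$ and $K\ge d^{c_0h}$, there is a bipartite graph with $K$ message nodes of degree $a$, at most $K/d$ server nodes, and no cycle of length at most $2h$. Moreover, for some integers $w,s\ge2$, its nodes $z$ can be assigned points $x_z\in w^{-1/2}\{0,1\}^s$ such that*

1. *$\|x_z\|^2\le512h$ for every node $z$;*
2. *$\|x_k-x_v\|=1$ whenever $k$ and $v$ are adjacent;*
3. *$\|x_k-x_e\|^2\ge h$ whenever message nodes $k,e$ are joined by a path of length $2h$.*

**Proof.** We first build a base graph by the usual greedy argument. Start with $n_0=2a(4a^2d)^h$ server nodes. Add $2dn_0$ message nodes one at a time, keeping all server degrees at most $4ad$.

At each step, at least $n_0/2$ servers have degree below $4ad$. At most $(4a^2d)^h$ servers lie within distance $2h-2$ of any given server. We can therefore join the new node to $a$ servers of degree below $4ad$ whose pairwise distances are at least $2h$. This creates no cycle of length at most $2h$.

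Let $w=\lceil3\log_2(4ad)\rceil$ and $s=512hw$. The number of paths of length $2h$ that start at a message node is at most
$$2dn_0(4ad)^{2h}<(4ad)^{6h}\le2^{2hw}.$$
Divide $[s]$ into $w$ blocks of size $512h$. Give each edge $f$ a label $c_f\in\mathbb F_2^s$ with exactly one $1$ in each block, choosing all positions uniformly and independently.

Fix a path of length $2h$, and reveal the $2hw$ ones of its labels in turn. Each lands on a previously used position with conditional probability at most $2^{-8}$. Hence the probability that at least a quarter of them do so is at most $2^{2hw}2^{-4hw}=2^{-2hw}$. If fewer do, the sum of the labels has weight at least $hw$. By the union bound, we can fix labels for which this holds on all the paths counted above.

Now form the covering graph with nodes $(z,y)$, where $y\in\mathbb F_2^s$. For each base edge $f=kv$ and each $y$, join $(k,y)$ to $(v,y+c_f)$. Assign to $(z,y)$ the real point $y/\sqrt w$. Properties 1 and 2 are immediate.

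A non-backtracking walk of length at most $2h$ in the cover projects to a non-backtracking walk in the base graph, and that walk must be a path. This excludes short cycles in the cover and proves property 3.

The cover has $K_0=2dn_02^s\le d^{c_0h}$ message nodes and $K_0/(2d)$ server nodes. Take $\lceil K/K_0\rceil\le2K/K_0$ disjoint copies and delete the surplus message nodes. ∎

### C. The Index Sets

Let $0<\varepsilon\le1/8$, and let $d\ge1/\varepsilon$ be an integer. Put
$$\sigma=a/\varepsilon,\qquad h=\lceil2^{16}\sigma^2\log d\rceil .$$
For a constant $c_1$ depending only on $a$, Lemma 1 applies whenever
$$\log K\ge c_1\varepsilon^{-2}(\log d)^2. \tag{2}$$
Assume (2), and fix the resulting graph and points.

**Lemma 2.** *There are a lattice $\Lambda$ containing all the $x_z$, a finite nonempty set $\Omega\subset\Lambda$, a multiple $b$ of $\ell$, and sets $\Omega_k,Q_k\subseteq\Omega$ for $k\in[K]$, such that*
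$$|\Omega_k|=b\ge(1-4\varepsilon)|\Omega|,\qquad |Q_k|\le2|\Omega|/d,$$
*and the following hold.*

*(P1) If $v$ is adjacent to $k$, then $\Omega_k+x_k\subseteq\Omega+x_v$.*

*(P2) Suppose that $k$ and $e$ are joined by a path of length $2h$. If $\omega\in\Omega_k$ and $\omega+x_k-x_e\in\Omega$, then $\omega\in Q_e$.*

**Proof.** Let $\mathcal B\subset\mathbb R^s$ be the closed ball of radius $\rho=\sigma\sqrt s$ about the origin, and let $\omega$ be uniform on $\mathcal B$. For $\tau>0$, $x\neq0$ and any unit vector $u$,
$$\Pr\{\|\omega\|^2<\rho^2-\tau\}\le\exp\Big(-\frac{\tau}{2\sigma^2}\Big), \tag{3}$$
$$\Pr\{\langle\omega,x\rangle\ge\tau\}\le\exp\Big(-\frac{\tau^2}{2\sigma^2\|x\|^2}\Big), \tag{4}$$
$$\Pr\{\omega+u\notin\mathcal B\}\le1/\sigma. \tag{5}$$

For (3), the set is empty or has relative volume $(1-\tau/\rho^2)^{s/2}$. For (4), the cap is empty or lies in a ball of squared radius $\rho^2-\tau^2/\|x\|^2$.

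For (5), each line parallel to $u$ meets the set in length at most $1$. The probability is therefore at most $\gamma_{s-1}/(\rho\gamma_s)$, where $\gamma_s$ is the volume of the unit ball in $\mathbb R^s$. Finally,
$$\frac{\gamma_s}{\gamma_{s-1}}=\int_{-1}^1(1-t^2)^{(s-1)/2}\,dt\ge\frac1{\sqrt s},$$
because the integrand is at least $1/2$ for $|t|\le1/\sqrt s$.

Call $\omega\in\mathcal B$ *usable for $k$* if $\omega+x_k-x_v\in\mathcal B$ for all $a$ neighbours $v$ of $k$, and
$$\|\omega\|^2\ge\rho^2-h/4,\qquad\langle\omega,x_k\rangle\ge-h/8. \tag{6}$$
By (3)–(5) and $\|x_k\|^2\le512h$, the unusable points have relative volume at most $\varepsilon+2/d\le3\varepsilon$. By (4), the cap $\{\langle\omega,x_k\rangle\ge h/4\}$ has relative volume at most $1/d$.

For a positive integer $m$, let
$$\Lambda=(m\sqrt w)^{-1}\mathbb Z^s,\qquad \Omega=\Lambda\cap\mathcal B,\qquad Q_k=\{\omega\in\Omega:\langle\omega,x_k\rangle\ge h/4\}.$$
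The finitely many regions above have boundaries of measure zero. As $m\to\infty$, their proportions of lattice points therefore tend to their relative volumes. For large $m$, the bound on $|Q_k|$ holds, and we can choose $b$ as required and a set $\Omega_k$ of $b$ usable lattice points for each $k$. Then (P1) holds by definition.

Under the hypotheses of (P2), property 3 of Lemma 1 and (6) give
$$\rho^2\ge\|\omega+x_k-x_e\|^2\ge\Big(\rho^2-\frac h4\Big)-\frac h4-2\langle\omega,x_e\rangle+h .$$
Hence $\langle\omega,x_e\rangle\ge h/4$, which means $\omega\in Q_e$. ∎

### D. General Description

*Encoding.* Take $q\ge|\Omega|$. Let $\mathbf H$ be a $b\times|\Omega|$ Vandermonde matrix with distinct evaluation points and columns indexed by $\Omega$. Any $b$ of its columns are independent.

Let $B=rb$ and write $W_k=(W_{k,1},\dots,W_{k,r})$ with $W_{k,i}\in\mathbb F_q^b$. For $i\in[r]$, let $X_{k,i}\in\mathbb F_q^\Omega$ be the unique vector supported on $\Omega_k$ that satisfies $\mathbf HX_{k,i}=W_{k,i}$. Define $X_{k,r+1}$ by
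$$\sum_{i=1}^{r+1}X_{k,i}=0. \tag{7}$$
Extend all these vectors by zero to functions on $\Lambda$.

*Storage.* Let $v(k,1),\dots,v(k,r+1)$ be the neighbours of $k$. Each server node $v$ is a sum server, and it stores the function
$$Z_v(g)=\sum_{(k,i):\,v(k,i)=v}X_{k,i}(g-x_k),\qquad g\in\Lambda .$$
By (P1), this function vanishes outside $\Omega+x_v$. It therefore occupies $|\Omega|$ symbols.

Each message $k$ also has $\ell$ home servers $(k,1),\dots,(k,\ell)$. Split $\Omega_k$ into equal parts $\Omega_{k,1},\dots,\Omega_{k,\ell}$. Server $(k,j)$ stores $X_{k,i}(\omega)$ for $i\in[r]$ and $\omega\in\Omega_{k,j}$. This takes $B/\ell\le MB$ symbols. Each message is associated with $r+1+\ell=L$ servers.

*Transmissions.* Suppose $D=k$, and fix $i\in[r]$. Let $V_i$ be the set of server nodes within distance $2h-2$ of $v(k,i)$ in the graph with node $k$ removed. Let $E_i$ be the set of messages $e\ne k$ that have neighbours both inside and outside $V_i$. For $e\in E_i$, put
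$$F_{e,i}=\sum_{i':\,v(e,i')\in V_i}X_{e,i'} .$$

Each server $n$ forms a vector $Y_{n,i}\in\mathbb F_q^\Omega$. For $\omega\in\Omega_k$, set
$$
\begin{aligned}
Y_{v,i}(\omega)&=Z_v(\omega+x_k) &&\text{if } v\in V_i,\\
Y_{(e,j),i}(\omega)&=-F_{e,i}(\omega+x_k-x_e) &&\text{if } e\in E_i\text{ and }\omega+x_k-x_e\in\Omega_{e,j}.
\end{aligned}
$$
All other entries are zero. Each server can compute its vector from its own storage, using (7) where necessary.

In the graph without $k$, every $e\in E_i$ is at distance exactly $2h-1$ from $v(k,i)$. So $k$ and $e$ are joined by a path of length $2h$. By (P2), $Y_{(e,j),i}$ vanishes outside $Q_e$.

Let $\mathcal A$ be the space of all families $y=(y_{n,i})_{n\in[N],\,i\in[r]}$ of vectors in $\mathbb F_q^\Omega$ for which each $y_{(e,j),i}$ vanishes outside $Q_e$. Define a linear map $\Phi:\mathcal A\to\mathbb F_q^B$ by
$$\Phi(y)=\Big(\mathbf H\sum_ny_{n,i}\Big)_{i\in[r]} .$$
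Neither $\mathcal A$ nor $\Phi$ depends on $k$.

Let $\mathbf U$ be uniform on $\ker\Phi$, with each server holding its own component. The servers transmit $\mathbf A^k=Y+\mathbf U$. A sum server sends $r|\Omega|$ symbols, and a home server of message $e$ sends $r|Q_e|$ symbols.

### Proof of Correctness

The user computes $\Phi(\mathbf A^D)$.

**Claim.** $\Phi(\mathbf A^k)=W_k$.

**Proof.** The graph has no cycle of length at most $2h$, so $v(k,i)$ is the only neighbour of $k$ in $V_i$. By (7), a message with all its neighbours in $V_i$ contributes zero to $\sum_{v\in V_i}Z_v$. Therefore
$$\sum_{v\in V_i}Z_v(\omega+x_k)=X_{k,i}(\omega)+\sum_{e\in E_i}F_{e,i}(\omega+x_k-x_e).$$
For $\omega\in\Omega_k$, the home servers cancel the last sum, since $F_{e,i}$ is supported on $\Omega_e$. For $\omega\notin\Omega_k$, both $X_{k,i}(\omega)$ and all the $Y_{n,i}(\omega)$ are zero. Hence $\sum_nY_{n,i}=X_{k,i}$, and so $\Phi(Y)=W_k$. The claim follows because $\Phi(\mathbf U)=0$. ∎

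### Proof of Privacy

Given the messages and $D=k$, the transmission is uniform on $\Phi^{-1}(W_k)$. The fibres of $\Phi$ partition $\mathcal A$ into sets of equal size, and $W_k$ is uniform. Hence $\mathbf A^k$ is uniform on $\mathcal A$ for every $k$, which gives $I(D;\mathbf A^D)=0$. ∎

### Storage and Rate

The total number of transmitted symbols is at most
$$\frac Kd\,r|\Omega|+\ell K\cdot r\cdot\frac{2|\Omega|}d=\frac{(2\ell+1)K}{d}\,r|\Omega|. \tag{8}$$

*The case $rM>1$.* Choose
$$\varepsilon=\min\Big\{\frac18,\ \frac14\Big(1-\frac1{rM}\Big)\Big\}.$$
Then $|\Omega|\le b/(1-4\varepsilon)\le MB$, so the sum servers meet the storage constraint. Also $B\ge r|\Omega|/2$, so (8) gives $KR\ge d/(4\ell+2)$. Condition (2) permits $d=\exp(\Theta(\sqrt{\log K}))$. This proves Theorem 3(c).

*The case $rM=1$.* Here $\ell=r$. Choose $\varepsilon=1/d$, and lengthen each message to $B=r|\Omega|$ by appending $r$ pieces of $|\Omega|-b$ symbols. Store the $j$th piece of $W_k$ at home server $(k,j)$. Every server now stores $|\Omega|=MB$ symbols.

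Each home server sends $|\Omega|-b$ further symbols: its piece if its message is desired, and zeros otherwise. Extend $\mathcal A$ by these coordinates, and extend $\Phi$ by adding them over all messages, separately for each $j$. With $\mathbf U$ uniform on the new kernel, the proofs of correctness and privacy are unchanged.

The additional download is $rK(|\Omega|-b)\le4KB/d$. Together with (8), this gives $KR\ge d/(2\ell+5)$. Condition (2) now permits $d=\Theta(\sqrt{\log K}/\log\log K)$, which proves the lower bound in Theorem 3(b).

*The number of servers.* Both schemes use at most $\ell K+K/d$ servers. This is $(1+o(1))K/M$ if $1/M$ is an integer. If $M$ is an integer, merging the home servers in groups of $M$ leaves at most $\lceil K/M\rceil+K/d$ servers and does not increase the download.

**Note.** For $L=3$ and $M>1$ we have $r=1$ and $X_{k,2}=-X_{k,1}$. In the coordinates $(X_{k,1}(\omega))_{\omega\in\Omega_k}$, the storage is monomial. This proves the lower bound in Theorem 4.

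## VI. Proof of the Upper Bounds on the Rate

Consider any scheme satisfying (1). For $J\subseteq[K]$, write $\mathcal N_J=\bigcup_{k\in J}\mathcal N_k$ and $J^c=[K]\setminus J$.

**Lemma 3.** *For all $J\subseteq[K]$ and $S\subseteq[N]$,*
$$\big(|J|-M|\mathcal N_J\cap S|\big)B\le H(W_J\mid Z_S,W_{J^c})\le|J|\sum_{n\in\mathcal N_J\setminus S}T_n .$$

**Proof.** Given $W_{J^c}$, the storage of every server outside $\mathcal N_J$ is determined. The first inequality now follows from the storage constraint.

For the second, we may also condition on $\mathbf U$, which is independent of the messages. All transmissions are then determined except those of the servers in $\mathcal N_J\setminus S$. By correctness, the variables $A_n^k$ with $k\in J$ and $n\in\mathcal N_J\setminus S$ determine $W_J$. By privacy, each $A_n^k$ has entropy $T_n$. ∎

**Remark.** Suppose that the messages are encoded separately, so that $Z_n=(Z_{n,k})_k$ with $Z_{n,k}$ a function of $W_k$. Put $z_{n,k}=\min\{H(Z_{n,k}),T_n\}/B$. The second inequality, with $J=\{k\}$ and $S=\{n:H(Z_{n,k})\le T_n\}$, gives $\sum_{n\in\mathcal N_k}z_{n,k}\ge1$. By the Cauchy–Schwarz inequality,
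$$\frac KL\le\sum_{n,k}z_{n,k}^2\le\sum_n\frac{MT_n}B=\frac MR .$$
So any rate above $ML/K$ requires coding across messages.

Fix $0<\delta\le1/L$. Call server $n$ *heavy* if $T_n\ge\delta B$, and *light* otherwise. From now on, $S$ is the set of heavy servers, so
$$|S|\le\frac1{R\delta}. \tag{9}$$
Lemma 3 gives, for every $J$,
$$|J|-M|\mathcal N_J\cap S|\le\frac{H(W_J\mid Z_S,W_{J^c})}B\le L\delta|J|^2. \tag{10}$$
Call a message *good* if it has at least $\ell$ light servers. A good message has at most $r+1$ heavy servers.

**Lemma 4.** *Every message has a heavy server. At most $\beta|S|$ messages are not good, where $\beta=M/(1-(\ell-1)M)$.*

**Proof.** Lemma 3, applied to one message and the empty set of servers, gives $\sum_{n\in\mathcal N_k}T_n\ge B$. This proves the first statement.

Let $J$ be the set of messages that are not good. Lemma 3, applied to $J$ and the set of all servers, gives
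$$|J|\le M|\mathcal N_J|\le M\big(|S|+(\ell-1)|J|\big).$$
Since $(\ell-1)M<1$, the second statement follows. ∎

Consequently, if there are at most $\theta|S|$ good messages, then (9) gives
$$KR\le(\beta+\theta)/\delta. \tag{11}$$
In each proof below, too many good messages would yield a small set $J$ that violates (10).

**Proof of the upper bound in Theorem 3(a).** Let $m=\lceil(M+1)/(1-rM)\rceil$ and $\delta=1/(2Lm^2)$. Suppose that a set $J$ of $m$ good messages shares a heavy server. Then $|\mathcal N_J\cap S|\le1+rm$, so the left side of (10) is at least $m(1-rM)-M\ge1$. The right side is $1/2$, a contradiction.

Every good message has a heavy server, so there are at most $m|S|$ good messages. By (11), $KR\le2Lm^2(\beta+m)$. ∎

**Proof of the upper bound in Theorem 3(b).** Here $M=1/r$ and $\beta=1$. Let $m=4\log_2K+6$ and $\delta=1/(2rLm^2)$. Form a multigraph on $S$ in which each good message is an edge joining two of its heavy servers, or a loop if it has only one.

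Suppose that there are more than $3|S|$ edges. Then $|S|<K$. Repeatedly deleting vertices incident with at most three edges leaves a nonempty subgraph in which every vertex is incident with at least four.

In this subgraph, let $B_i$ be the ball of radius $i$ about a fixed root. For some $i\le\log_2K$ we have $|B_{i+1}|<2|B_i|$. At least $2|B_i|$ edges meet $B_i$, and all of them lie inside $B_{i+1}$. So at least two of them lie outside a breadth-first spanning tree of $B_{i+1}$.

Let $J$ consist of two such edges and the tree paths from their endpoints to the root. Then $|J|\le m$, and $J$ spans $|J|-1$ vertices. Each message of $J$ has at most $r-1$ heavy servers besides its endpoints, so $|\mathcal N_J\cap S|\le r|J|-1$. The left side of (10) is at least $1/r$ and the right side is at most $1/(2r)$, a contradiction.

Hence (11) applies with $\theta=3$, and $KR\le8rLm^2$. ∎

**Proof of the upper bound in Theorem 4.** Here each good message has one or two heavy servers. Put
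$$\mu=M+1,\qquad h=\lceil\sqrt{\log K}\rceil+1,\qquad\lambda=(32\mu)^{-h},$$
$$p=\lceil(2\mu+1)/\lambda\rceil,\qquad\delta=\frac1{6(ph)^2}.$$
Let $K'$ be the number of good messages, and put $\nu=|S|$ and $d=\lceil K'/\nu\rceil$. Since $1/\delta=\exp(O(h))$, by (11) it suffices to show that $d\le\exp(O(h))$. This follows once we rule out that both
$$d\ge32\mu h\qquad\text{and}\qquad\lambda d^{h-1}>16K(ph)^h. \tag{12}$$
Assume (12). In particular $\nu<K'\le K$ and $K'/\nu\ge d/2$.

*Step 1: a graph of messages.* Take a left and a right copy of $S$. Represent a good message $k$ with heavy servers $u,v$ by an edge from the left copy of $u$ to the right copy of $v$. Its two ends carry the matrices $\mathbf G_{u,k}$ and $\mathbf G_{v,k}$. If $u$ is the only heavy server of $k$, join the two copies of $u$ and put the zero matrix at the right end.

Split the vertices into pieces of degree at most $d$. This gives a multigraph $\mathcal G$ with $K'$ edges and at most $2\nu+2K'/d\le4\nu$ vertices.

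At each vertex of $\mathcal G$, apply the matrices at that vertex to the incident messages and add the results. This gives at most $MB$ linear forms, which we call the *rows* of the vertex. Add $B$ further rows: the $i$th is the sum of the $i$th symbols of those incident messages whose $i$th symbol occurs in no earlier row of that vertex.

Each vertex now has at most $\mu B$ rows. Since the storage is monomial, each symbol occurs in exactly one row at each end of its edge, and each row contains at most one symbol of any message. If a message vector is supported on good messages and all rows vanish on it, then $Z_S=0$ on it.

*Step 2: many trails with common endpoints.* Let $\widetilde{\mathcal G}$ be the multigraph whose vertices are the rows and whose edges are the symbols of good messages. It has at most $4\nu\mu B$ vertices and exactly $K'B$ edges. Repeatedly delete vertices of degree below $K'/(8\nu\mu)$. At least $K'B/2$ edges remain, and the remaining degrees are at least $d/(16\mu)$.

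By the first inequality in (12), $\widetilde{\mathcal G}$ therefore has at least
$$K'B\Big(\frac d{32\mu}\Big)^{h-1}=32\mu\lambda K'Bd^{h-1}$$
directed walks of length $h$ whose edges belong to distinct messages. Each is a lift of a *trail* in $\mathcal G$, meaning a directed walk with $h$ distinct edges.

There are at most $2K'd^{h-1}$ trails. A lift of a given trail is determined by any one of its symbols, so each trail has at most $B$ lifts. Call a trail *rich* if it has at least $\lambda B$ lifts. The other trails account for at most $2\lambda K'Bd^{h-1}$ lifts, so at least $\lambda K'd^{h-1}$ trails are rich.

Hence, for some vertices $x,y$ of $\mathcal G$, the number of rich trails from $x$ to $y$ is at least
$$\frac{\lambda K'd^{h-1}}{16\nu^2}\ge\frac{\lambda d^{h-1}}{16K}>(ph)^h .$$
A set of at most $ph$ edges supports at most $(ph)^h$ trails starting at $x$. We can therefore choose $p$ rich trails from $x$ to $y$ in turn, each containing an edge that the earlier ones do not use. Let $J$ be the set of their edges, so that $|J|\le ph$.

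*Step 3: a large kernel.* For each lift of each chosen trail, assign nonzero values to its $h$ symbols so that consecutive symbols cancel in the row through which the walk passes. Set all other symbols to zero. On the resulting message vector, only rows at $x$ and $y$ can be nonzero.

These vectors are linearly independent. Indeed, in a linear relation consider the last trail that occurs. It contains a message that the earlier trails do not use, and its different lifts use different symbols of that message.

The vectors thus span a space of dimension at least $p\lambda B\ge(2\mu+1)B$. Requiring the at most $2\mu B$ rows at $x$ and $y$ to vanish leaves a subspace of dimension at least $B$. Its vectors are supported on $J$ and satisfy $Z_S=0$. Since the storage is linear,
$$H(W_J\mid Z_S,W_{J^c})\ge B .$$
But (10) bounds this entropy by $3\delta(ph)^2B=B/2$. This contradiction rules out (12) and completes the proof. ∎
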